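# Limits of Local Pseudolabel Denoising under Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training with input consistency regularization often produces a student that is more accurate than its teacher. Wei, Shen, Chen and Ma explain this by an expansion assumption. Their guarantee is dimension-free and uses neighborhoods much smaller than a class, but it concerns a global minimizer. We show that it cannot be extended to efficient procedures that correct each example from its surroundings. For every data distribution with typical within-class distance $D$, a rule that consults the teacher only within distance $R$ of an example needs $\exp(\Omega(D^2/R^2))$ queries to improve on the teacher by any fixed amount. This holds even if the rule knows the population and chooses its queries adaptively. We prove a matching upper bound for the mixture of manifolds of Wei et al., where the cost at the expansion radius is $\exp(\Theta(d))$. With unlimited queries, we show that the optimal number of propagation rounds under expansion is $\Theta(\sqrt{\log\Delta})$, where $\Delta$ bounds the size of a neighborhood.

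## 1 Introduction

Many methods for learning from unlabeled data begin with the predictions of an imperfect teacher and make them consistent across similar inputs. Examples include label propagation (Zhu & Ghahramani, 2002), virtual adversarial training (Miyato et al., 2018) and FixMatch (Sohn et al., 2020). These methods often correct the teacher's mistakes.

Wei et al. (2021) gave a theory of this effect. They assume that each small subset of a class has a neighborhood at least $c$ times as probable, and that the classes are separated. The minimizer of a pseudolabel loss plus a consistency loss then has at most $2/(c-1)$ times the teacher's error. In their $d$-dimensional examples, neighborhoods can be $\sqrt d$ times smaller than the distance between two examples of one class.

Their intuition is that correctly labeled examples repair their mislabeled neighbors. Expansion does put the correct labels close by, since all but a $c^{-k}$ fraction of the mistakes lie within $k$ hops of one. They attribute the failure of nearest-neighbor methods to the sparsity of a finite sample. This suggests a stronger theorem: with access to neighbors in the *population*, a few rounds of local correction should suffice.

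This paper shows that the stronger theorem is false and measures by how much. Suppose a rule relabels $x$ using the teacher's scores within distance $R$ of $x$, and two examples of one class are typically at least $D$ apart. Any fixed improvement over the teacher then requires

$$\text{number of teacher queries}\ \ge\ \exp\big(\Omega(D^2/R^2)\big).\tag{1.1}$$

The data distribution is arbitrary, and only the teacher is chosen adversarially. A rule may instead take exact averages and maxima over the ball. In that case the same bound applies to its sensitivity to the teacher's scores.

The hard teacher outputs the true label plus a Gaussian random field. We design the field so that its noise averages out over a class. Inside any small ball, however, a flip of the label can be absorbed into the noise, up to an exponentially small remainder. The whole ball then reveals barely more than the score at its center.

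Our contributions are: 1) the lower bound (1.1); 2) a matching upper bound for mixtures of manifolds, at all radii down to the order of the expansion radius; and 3) matching bounds of order $\sqrt{\log\Delta}$ on the number of rounds when queries and precision are unlimited. A student that shares parameters between distant inputs is not a local rule, and our lower bounds do not apply to it. They show that some such nonlocal mechanism is necessary even with infinite unlabeled data.

### 1.1 Additional related work

Cai et al. (2021) and Lang et al. (2024) extend the expansion analysis to subpopulation shift and weak-to-strong generalization. They bound the error of classifiers that do well on a global objective. Balcan et al. (2004) analyze an iterative procedure under expansion, but assume that confident pseudolabels are correct. HaoChen et al. (2021) use edge conductance. Constant conductance within each class makes constantly many averaging rounds sufficient, by Cheeger's inequality. We know of no earlier locality lower bound for denoising under the assumption of Wei et al.

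Kanade et al. (2016) and Cai et al. (2016) prove limits on local inference in block models with random side information. Kuhn et al. (2016) prove locality lower bounds for covering problems by hiding the global graph. Our rules know the entire graph, as in the supported model of Schmid & Suomela (2013).

The relation between vertex expansion and reweighted random walks is due to Olesker-Taylor & Zanetti (2022) and Kwok et al. (2022). Our upper bound on rounds combines the latter theorem with Chebyshev acceleration (Golub & Varga, 1961). Slow random walks do not by themselves imply a locality lower bound: Gaussians have slow walks, yet admit an expensive rule at the expansion radius (Theorem 3.6). The idea of sampling a noise graph to separate vertex expansion from edge expansion comes from Louis et al. (2013).

Power series that have bounded coefficients and are very small near $1$ were studied by Borwein et al. (1999). They also govern population recovery (De et al., 2017; Polyanskiy et al., 2017). Lemma A.2 adapts that technique. It additionally brings the coefficient norm down to $1+o(1)$, which lets us exclude every fixed improvement over the teacher.

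## 2 Preliminaries and notations

Let $P$ be a distribution on $\mathcal X$. A function $s:\mathcal X\to\{\pm1\}$ divides it into two classes, with conditional distributions $P_+$ and $P_-$. The ground truth $G^\star$ is either $s$ or $-s$. All rules know $P$ and $s$, so they only have to determine which class carries which label. This makes the lower bounds stronger. All functions and rules are measurable, and $\Phi$ is the standard normal distribution function.

**Expansion.** Following Wei et al., each $x$ has a set of transformations $\mathcal B(x)\ni x$ and a neighborhood $\mathcal N(x)=\{x':\mathcal B(x)\cap\mathcal B(x')\neq\emptyset\}$. We write $\mathcal N(S)=\bigcup_{x\in S}\mathcal N(x)$. The distribution has *$(a,c)$-expansion* if
$$P_i(\mathcal N(S))\ge\min\{cP_i(S),1\}\quad\text{whenever }P_i(S)\le a .$$
It is *separated* if $s$ is constant on $\mathcal B(x)$ for almost every $x$.

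**Teachers.** A score $f:\mathcal X\to\mathbb R$ is an *$a$-teacher* if $P_i(G^\star(x)f(x)<1)\le a$ for both classes. Its pseudolabels $\operatorname{sign}f$ have error at most $a$ on each class. Conversely, every $\pm1$-valued pseudolabeler with that accuracy is an $a$-teacher.

Suppose $P$ is separated and has $(a,c)$-expansion with $3<c\le1/a$. Theorem 4.3 of Wei et al. states that, for the pseudolabels of any $a$-teacher, every minimizer $\widehat G$ of their objective satisfies
$$\mathrm{Err}(\widehat G)\le \frac{2a}{c-1}.\tag{2.1}$$
Throughout, we fix constants $0<\varepsilon<a<1/3$.

## 3 Local rules and their cost in Euclidean space

We first define local rules. We then give a lower bound on their cost and show that it is attained.

### 3.1 Local rules

**Definition 3.1 (Local rule).** A *rule with view* $\mathcal V$ outputs a real score $\mathcal A(f,x)$ that depends on $f$ only through its restriction to $\mathcal V(x)\subseteq\mathcal X$. It may be randomized. It is *$R$-local* if $\mathcal V(x)$ is the Euclidean ball of radius $R$ around $x$. It has *cost* $Q$ if it is of either of the following types.

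1. It evaluates $f$ at no more than $Q$ adaptively chosen points of $\mathcal V(x)$.
2. For all $f,f'$ and each value of its randomness, $|\mathcal A(f,x)-\mathcal A(f',x)|\le Q\sup_{\mathcal V(x)}|f-f'|$.

Its error $\mathrm{Err}_a(\mathcal A)$ is the supremum of $\Pr[G^\star(x)\mathcal A(f,x)<1]$ over $G^\star\in\{s,-s\}$ and all $a$-teachers $f$. The probability is over $x\sim P$ and the rule's randomness.

Type 1 covers sampled augmentations and black-box adversarial search, followed by arbitrary computation. Such a rule can output a sign, so its error is the usual classification error. Type 2 covers exact expectations, exact maximization and Lipschitz sharpening. Returning $f(x)$ itself has cost $1$ and error at most $a$.

Our only assumption is that a class is not concentrated in a small region.

**Assumption 3.2 ($(D,\beta)$-spread).** For each class $i$, independent $x,x'\sim P_i$ satisfy $\Pr[\|x-x'\|<D]\le\beta$.

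**Example 3.3 (Mixture of manifolds).** As in Example 3.5 of Wei et al., let $P_i$ be the law of $M_i(z)$, where $z\sim N(0,I_d/d)$ and $M_i$ is $\kappa$-bi-Lipschitz. Let $\mathcal B(x)$ be the ball of radius $r=3\kappa/(2\sqrt d)$. Suppose the two manifolds are more than $2r$ apart, and let $s$ indicate the nearer one. One instance, for large $d$, is $M_\pm(z)=(z,\pm1)$.

This distribution is separated and has $(0.16,6)$-expansion (Wei et al., Section 4). For $a\le0.16$, the bound (2.1) is therefore $0.4a$. The distribution is also $(1/\kappa,8/d)$-spread, by Chebyshev's inequality applied to $\|z-z'\|^2\sim(2/d)\chi_d^2$.

### 3.2 A lower bound for every spread distribution

**Theorem 3.4.** *There are $\beta,\gamma>0$, depending only on $a$ and $\varepsilon$, such that the following holds. Let $P$ be any $(D,\beta)$-spread distribution on a Euclidean space, and let $0<R\le D/2$. Every $R$-local rule of cost*
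$$Q\le\gamma\exp(\gamma D^2/R^2)$$
*has $\mathrm{Err}_a(\mathcal A)\ge a-\varepsilon$.*

The proof is in Section A.3. The hard teacher is drawn from a distribution that does not depend on the rule. The same proof applies when distances are measured after a fixed feature map. It therefore covers augmentations that are large in pixel space but short in some representation in which the classes remain spread.

Locality is the whole source of the difficulty. A majority vote over $O(\log(1/\varepsilon))$ independent examples from the class has error at most $\varepsilon$.

The theorem also limits iterated self-training with an unconstrained student. Let $f_0=f$, and suppose $f_t(x)$ is computed from the values of $f_0,\dots,f_{t-1}$ within distance $2r$ of $x$.

**Corollary 3.5.** *Let $P$ be as in Theorem 3.4 and let $m\ge1$. Suppose that every update reads at most $m$ values, or that every update is $m$-Lipschitz in the supremum norm. If the rule $f\mapsto f_T$ has $\mathrm{Err}_a<a-\varepsilon$, then*
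$$T^2(1+T\log m)\ge\gamma' D^2/r^2,$$
*where $\gamma'>0$ depends only on $a$ and $\varepsilon$.*

In Example 3.3 with constant $\kappa$, a constant number of rounds requires $m=e^{\Omega(d)}$. Polynomially many augmentations per example require $\Omega((d/\log d)^{1/3})$ rounds.

### 3.3 A matching guarantee for mixtures of manifolds

**Theorem 3.6.** *There is $C=C(\varepsilon)$ such that, in Example 3.3, for every $R\in[C\kappa/\sqrt d,\ \kappa]$ there are $R$-local rules of both types with cost at most $\exp(C\kappa^2/R^2)$ and $\mathrm{Err}_a\le\varepsilon$.*

The proof is in Section B.1. For constant $\kappa$, the optimal cost is thus
$$\exp\big(\Theta(1/R^2)\big)$$
for all $R$ between a constant multiple of $1/\sqrt d$ and a small constant. Up to the constant in the exponent, a slight improvement costs as much as nearly complete denoising. At radius of order $1/\sqrt d$ the cost is $e^{\Theta(d)}$. It becomes polynomial only at radius of order $1/\sqrt{\log d}$, which is almost the scale of the whole class.

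## 4 Denoising with unlimited queries and precision

Theorem 3.6 shows that constantly many hops suffice for Gaussian classes if cost is ignored. We now show that expansion alone does not imply even this.

A *$T$-round rule* is any rule whose view is the $T$-fold neighborhood $\mathcal N^T(x)$, with no restriction on cost. This includes every procedure in which information about the teacher moves one hop per round, after arbitrary preprocessing of the population.

**Theorem 4.1.** *For every $C\ge2$ there is $C'=C'(a,\varepsilon,C)$ such that the following holds for every $T\ge1$. There is a separated distribution on a finite set, with $|\mathcal N(x)|\le\exp(C'T^2)$ for all $x$ and*
$$P_i(\mathcal N(S))\ge\min\{C\,P_i(S),\,1-1/C\}\quad\text{for all }S\text{ and }i,\tag{4.1}$$
*on which every $T$-round rule has $\mathrm{Err}_a\ge a-\varepsilon$.*

For any $a'$ and $c$ with $a'c<1$, condition (4.1) implies $(a',c)$-expansion once $C$ is large. On these distributions, (2.1) can thus be made arbitrarily close to $2a^2/(1-a)$, while $T$-round rules remain near $a$. The dependence on neighborhood size is optimal.

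**Theorem 4.2.** *Let $P$ be a distribution on a finite set with $(1/2,c)$-expansion, where $1<c\le2$. Suppose $|\mathcal N(x)|\le\Delta$ for all $x$, where $\Delta\ge2$. There is a $T$-round rule with $\mathrm{Err}_a\le\varepsilon$ and*
$$T=O\!\left(\frac{\sqrt{\log\Delta}\,\log(1/\varepsilon)}{c-1}\right).$$

The proofs are in Sections A.4 and B.2.

### 4.1 Proof sketch for Theorems 3.4 and 4.1

Let $\sigma$ be the unknown label of a class. Up to scaling, the teacher reports $\theta\sigma+Z(x)$, where $Z$ is a Gaussian field of unit variance. Its error is about $\Phi(-\theta)$.

Take a correlation kernel $K$ that is small on typical pairs from the class. Given $\psi(z)=\sum_{j\ge1}b_jz^j$ with $A=\sum_j|b_j|$, we give $Z$ the covariance $\sum_j|b_j|K^j/A$. Around any $x$, this field contains an independent component $\psi(K(x,\cdot))$, with a coefficient of variance $1/A^2$. If $\psi(K(x,\cdot))=1$ throughout the view, that component has the same shape as the signal $\theta\sigma$. No rule can then have error below $\Phi(-\theta A)$.

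It remains to find $\psi$ with $A$ close to $1$ that is nearly $1$ on the correlations seen in a view. For Theorem 3.4 these correlations fill a short interval, and we give $1-\psi$ a zero of order $\Omega(D^2/R^2)$. For Theorem 4.1 we construct an expander whose views contain essentially only $O(T)$ distinct correlations, and we place a zero at each.

## 5 Conclusion

Expansion guarantees that a globally consistent classifier corrects its teacher. It does not guarantee that the correction can be found from nearby pseudolabels. We determined the cost of local correction on mixtures of manifolds, and the number of rounds needed on general expanding populations. Two questions remain open: whether the hard teacher can be a polynomial-size network, and which kinds of parameter sharing let gradient descent avoid these bounds.

## A Proofs for the lower bounds

We first prove a general lower bound and then reduce both theorems to it. For a power series, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients. This norm is submultiplicative.

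### A.1 A general lower bound

Let $\pi$ map $\mathcal X$ to a countable set of *cells*. Let $K$ be a positive semidefinite kernel on the cells with unit diagonal. We abbreviate $K(\pi x,\pi x')$ to $K(x,x')$, and do the same for random fields indexed by cells.

**Proposition A.1.** *There are $\alpha,\tau\in(0,1)$ and $q>0$, depending only on $a$ and $\varepsilon$, such that the following holds. Let $\psi$ be a real power series with $\psi(0)=0$, $\psi(1)=1$ and $\|\psi\|_1\le1+\alpha$. Suppose that*
$$\mathbb E_{x,x'\sim P_i}|K(x,x')|\le\tau\quad\text{for both classes},\tag{A.1}$$
$$|1-\psi(K(x,x'))|\le\delta\quad\text{for all }x\text{ and all }x'\in\mathcal V(x).\tag{A.2}$$
*Then every rule with view $\mathcal V$ and cost $Q$ satisfying $Q\delta\le q$ has $\mathrm{Err}_a\ge a-\varepsilon$.*

*Proof.* Define $\theta>0$ by $\Phi(-\theta)=a-\varepsilon/2$. By continuity, choose $\alpha\in(0,1)$ with
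$$\Phi\Big(\frac{\alpha-\theta}{\sqrt{1+\alpha^2}}\Big)\le a-\frac\varepsilon4,\qquad \Phi(-\theta(1+\alpha))\ge a-\frac{3\varepsilon}4.$$
Set $\tau=\varepsilon^3/64$ and $q=\alpha\varepsilon/(4\theta)$.

*The teacher.* Write $\psi(z)=\sum_{j\ge1}b_jz^j$ and $A=\|\psi\|_1\ge1$. By the Schur product theorem, there are independent centered Gaussian fields $Z_j$ on the cells with covariances $K(x,x')^j$. Let
$$Z=\sum_{j\ge1}\sqrt{|b_j|/A}\;Z_j .$$
This field has unit variance, and $|\operatorname{Cov}(Z(x),Z(x'))|\le|K(x,x')|$. Let $W$ assign an independent standard normal variable to each cell, and let $\sigma$ be an independent uniform sign. Set
$$G^\star=\sigma s,\qquad f(x)=\frac{s(x)}{\alpha}\big(\theta\sigma+Z(x)+\alpha W(x)\big).$$

*The teacher is accurate.* Condition on $\sigma$. The event $G^\star(x)f(x)<1$ is the event $\sigma(Z(x)+\alpha W(x))<\alpha-\theta$. Hence $e_i=P_i(G^\star f<1)$ has mean at most $a-\varepsilon/4$.

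The correlation between the values of $Z+\alpha W$ at $x$ and $x'$ is at most $|K(x,x')|$ in absolute value. For two jointly Gaussian variables with correlation $\rho$, the Hermite expansion shows that square-integrable functions of them have correlation at most $|\rho|$ in absolute value. Indicators have variance at most $1/4$, so (A.1) gives $\operatorname{Var}(e_i)\le\tau/4$. Chebyshev's inequality and a union bound over the classes give
$$\Pr[f\text{ is not an }a\text{-teacher}]\le 8\tau/\varepsilon^2=\varepsilon/8.\tag{A.3}$$

*An idealized view.* Fix $x$ and write $\psi_x=\psi(K(x,\cdot))$. The Gaussian variable
$$Y=\sum_j\operatorname{sign}(b_j)\sqrt{A|b_j|}\;Z_j(x)$$
has variance $A^2$ and satisfies $\operatorname{Cov}(Y,Z(x'))=\psi_x(x')$. Therefore $Z^\perp=Z-(Y/A^2)\psi_x$ is independent of $Y$. Define
$$\xi=\theta\sigma+Y/A^2,\qquad \tilde f=\frac s\alpha\big(\xi\psi_x+Z^\perp+\alpha W\big).$$
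Then $f-\tilde f=s\theta\sigma(1-\psi_x)/\alpha$, so (A.2) gives
$$\sup_{\mathcal V(x)}|f-\tilde f|\le\theta\delta/\alpha.\tag{A.4}$$

The pair $(Z^\perp,W)$ is independent of $(\sigma,\xi)$. Given $\sigma$, the variable $\xi$ has law $N(\theta\sigma,A^{-2})$. No guess of $\sigma$ based on $\tilde f$ can therefore beat $\operatorname{sign}\xi$, and
$$\Pr[G^\star(x)\mathcal A(\tilde f,x)\le0]\ge\Phi(-\theta A)\ge a-3\varepsilon/4.\tag{A.5}$$

*From the idealized view to the real one.* For a type 2 rule, (A.4) shows that the outputs on $f$ and $\tilde f$ differ by at most $Q\theta\delta/\alpha\le\varepsilon/4<1$. The event in (A.5) then implies $G^\star(x)\mathcal A(f,x)<1$.

For a type 1 rule, we may assume $Q$ is an integer. Condition on $\sigma$, $Z$ and the rule's randomness. A query to a new cell returns a normal variable of unit variance, independent of the past. Its means under $f$ and $\tilde f$ differ by at most $\theta\delta/\alpha$. The answer in a previously queried cell is already determined.

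By the chain rule, the KL divergence between the two transcripts is at most $Q\theta^2\delta^2/(2\alpha^2)$. Pinsker's inequality bounds their total variation distance by $\sqrt Q\,\theta\delta/(2\alpha)\le\varepsilon/8$.

For either type, it follows that $\Pr[G^\star(x)\mathcal A(f,x)<1]\ge a-7\varepsilon/8$. Average over $x\sim P$ and discard the event in (A.3). Some realization in which $f$ is an $a$-teacher then has error at least $a-\varepsilon$. ∎

### A.2 A flat power series with norm close to one

**Lemma A.2.** *Let $0<\eta<1$, $N\ge1$ and $z_1,\dots,z_N\in[1-\eta/(2N),1]$. There is a real power series $\psi$ with $\psi(0)=0$, $\psi(1)=1$, $\|\psi\|_1\le1+42\eta$, and*
$$|1-\psi(z)|\le2\prod_{i=1}^N\frac{2N|z-z_i|}{\eta}\quad\text{for all }z\in[0,1].$$

*Proof.* Let
$$\nu(z)=\frac{\eta z}{1-(1-\eta)z}=\sum_{j\ge1}\eta(1-\eta)^{j-1}z^j.$$
Then $\|\nu\|_1=1$, and telescoping gives $\|(1-z)\nu\|_1=2\eta$. The function $\nu$ maps $[0,1]$ to itself, fixes $1$, and is $(1/\eta)$-Lipschitz there.

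Put $b=1-1/(2N)$ and $w_i=\nu(z_i)$. Then $w_i\in[b,1]$ and $\prod_iw_i\ge b^N\ge1/2$. Define
$$F_i(w)=\frac{w_i-w}{1-bw},\qquad H(w)=(1-w)^2\prod_{i=1}^N\frac{F_i(w)}{w_i}=1+\sum_{j\ge1}H_jw^j .$$
The function $H$ is analytic for $|w|<1/b$.

For $|w|=1$ and $t\in[b,1]$,
$$|t-w|^2=|1-tw|^2=(1-t)^2+t|1-w|^2\le|1-bw|^2/b.$$
Taking $t=w_i$ gives $|F_i(w)|\le b^{-1/2}$. Since $F_i'(w)=-(1-bw_i)/(1-bw)^2$, taking $t=1$ gives
$$|(1-w)^2F_i'(w)|\le\frac{1-b^2}{b}\le\frac1{Nb}.$$
On the unit circle, the product rule now yields
$$|H'|\le2\big(4b^{-N/2}+b^{-(N+1)/2}\big)\le2(4\sqrt2+2)<16.$$
By Cauchy–Schwarz and Parseval's identity,
$$\sum_{j\ge1}|H_j|\le\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\Big(\sum_{j\ge1}j^2H_j^2\Big)^{1/2}\le\frac{16\pi}{\sqrt6}<21.$$

Finally, set
$$\psi(z)=1-(1-z)H(\nu(z))=z-(1-z)\nu(z)\sum_{j\ge1}H_j\,\nu(z)^{j-1}.$$
The second expression gives $\psi(0)=0$, $\psi(1)=1$ and $\|\psi\|_1\le1+2\eta\cdot21$. For $z\in[0,1]$ and $w=\nu(z)$, we have $1-bw\ge1/(2N)$ and $|w_i-w|\le|z-z_i|/\eta$. Substituting these into the first expression gives the product bound. ∎

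From now on we take $\eta=\alpha/42$, with $\alpha$ from Proposition A.1.

### A.3 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Partition the space into cubes of diameter $R$, and let $\pi x$ be the center of the cube containing $x$. Set $\beta=\tau/2$ and $\Lambda=4\log(2/\tau)$. Use the Gaussian kernel
$$K(x,x')=\exp\big(-\Lambda\|\pi x-\pi x'\|^2/D^2\big).$$
If $\|x-x'\|\ge D$, then $\|\pi x-\pi x'\|\ge D-R\ge D/2$, so $K(x,x')\le\tau/2$. Together with Assumption 3.2, this gives (A.1).

If $\|x-x'\|\le R$, then $\|\pi x-\pi x'\|\le2R$, so $1-K(x,x')\le4\Lambda R^2/D^2$. Apply Lemma A.2 with
$$N=\Big\lfloor\frac{\eta D^2}{8e\Lambda R^2}\Big\rfloor,\qquad z_1=\dots=z_N=1 .$$
Each factor in the product is at most $1/e$, so (A.2) holds with $\delta=2e^{-N}$. If $N=0$, the same bound holds with $\psi(z)=z$.

Take $\gamma=\min\{q/(2e),\ \eta/(8e\Lambda)\}$. The assumed bound on $Q$ then gives $Q\delta\le q$, and Proposition A.1 applies. ∎

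*Proof of Corollary 3.5.* Unrolling the updates gives a $2rT$-local rule of cost at most $m^T$. If $2rT>D/2$, then $T^2>D^2/(16r^2)$. Otherwise, Theorem 3.4 gives
$$T\log m+\log(1/\gamma)>\frac{\gamma D^2}{4r^2T^2}.$$
Both cases imply the claim. ∎

### A.4 Proof of Theorem 4.1

Set
$$J=2T,\qquad\lambda=\frac{\eta}{2J^2},\qquad\omega=\frac1{2C+3},\qquad k=\lceil2\omega^{-2/\lambda}\rceil.$$
These parameters remain fixed while $d\to\infty$. Let $n=2^d$.

Let $U$ be the symmetric transition matrix on $\{\pm1\}^d$ that flips each coordinate independently with probability $\lambda/2$. Draw $kn$ independent pairs $(x,x')$, with $x$ uniform and $x'\sim U(x,\cdot)$. Use them as the edges of an undirected graph.

**Claim A.3.** *With probability tending to one, every two disjoint sets of at least $\omega n$ vertices are joined by an edge.*

*Proof.* Reverse hypercontractivity (Mossel et al., 2006) states the following. If $S,S'\subseteq\{\pm1\}^d$ have density at least $\omega$ and $(x,x')$ is a $\rho$-correlated pair with $0\le\rho<1$, then $\Pr[x\in S,\,x'\in S']\ge\omega^{2/(1-\rho)}$.

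Here $\rho=1-\lambda$. A fixed pair of sets therefore receives no edge with probability at most $e^{-2n}$. There are at most $4^n$ pairs of sets. ∎

Call a vertex $x$ *bad* if either of the following holds:

- its degree exceeds $2k/\omega$;
- a simple path of some length $1\le j\le J$ joins it to a vertex $x'$ with $|\langle x,x'\rangle/d-(1-\lambda)^j|>d^{-1/3}$.

**Claim A.4.** *With probability tending to one, at most $2\omega n$ vertices are bad.*

*Proof.* The total degree is at most $2kn$, so at most $\omega n$ vertices meet the first condition.

A given simple path $x_0,\dots,x_j$ uses $j$ distinct sampled pairs. Summing over their indices and orientations, it is present with probability at most $(2k)^j\prod_{l=1}^jU(x_{l-1},x_l)$.

After $j$ steps of $U$, the variable $\langle x_0,x_j\rangle/d$ has mean $(1-\lambda)^j$ and variance at most $1/d$. By Chebyshev's inequality, the expected number of offending paths is at most $J(2k)^Jnd^{-1/3}=o(n)$. Markov's inequality completes the proof. ∎

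Fix a graph satisfying both claims. Let $X_0$ be the set of vertices that are not bad. For $S\subseteq X_0$, let $\Gamma(S)\supseteq S$ be its closed neighborhood in $X_0$.

**Claim A.5.** *There is $X_1\subseteq X_0$ with $|X_1|\ge n/2$ such that every $S\subseteq X_1$ satisfies*
$$|\Gamma(S)\cap X_1|\ge\min\{C|S|,\ (1-1/C)|X_1|\}.$$

*Proof.* Let $S_0\subseteq X_0$ be a largest set with $|S_0|\le2\omega n$ and $|\Gamma(S_0)|\le C|S_0|$. The empty set qualifies, so $S_0$ exists. If $|S_0|\ge\omega n$, then Claim A.3 gives
$$|\Gamma(S_0)|>(1-3\omega)n=2C\omega n\ge C|S_0|,$$
a contradiction. Hence $|S_0|<\omega n$. Put $X_1=X_0\setminus S_0$, so that $|X_1|\ge2C\omega n\ge n/2$.

Let $S\subseteq X_1$ be nonempty with $|S|\le\omega n$. Maximality of $S_0$ gives $|\Gamma(S_0\cup S)|>C(|S_0|+|S|)$. Thus $\Gamma(S)\setminus\Gamma(S_0)$ has more than $C|S|$ elements, and it is contained in $X_1$.

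If $|S|>\omega n$, then by Claim A.3 the set $\Gamma(S)$ misses fewer than $\omega n\le|X_1|/C$ vertices of $X_1$. ∎

*Proof of Theorem 4.1.* Let $P$ be uniform on $\mathcal X=X_1\times\{\pm1\}$, and let $s$ be the last coordinate. Let $\mathcal B(x)$ consist of $x$ and its graph neighbors in the same copy of $X_1$. Then $P$ is separated, and Claim A.5 gives (4.1). Moreover,
$$|\mathcal N(x)|\le\Delta:=(1+2k/\omega)^2,\qquad \log\Delta=O\big(\lambda^{-1}\log(1/\omega)\big)\le C'T^2 .$$
Every $T$-round rule has cost at most $\Delta^T$, since it can query its whole view.

Let $\pi$ drop the last coordinate, and set $K(x,x')=\langle\pi x,\pi x'\rangle/d$. Since $|X_1|\ge n/2$, the expectation in (A.1) is at most $4/\sqrt d$.

Apply Lemma A.2 with $N=J$ and $z_j=(1-\lambda)^j$. This is permitted because $1-z_j\le J\lambda=\eta/(2J)$. The resulting $\psi$ is continuous on $[-1,1]$, does not depend on $d$, and equals $1$ at $(1-\lambda)^j$ for every $0\le j\le J$.

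Each $x'\in\mathcal N^T(x)$ is joined to $x$ by a simple path of length at most $J$. Since $\pi x$ is not bad, $K(x,x')$ lies within $d^{-1/3}$ of one of those values. So (A.2) holds with $\delta\to0$ as $d\to\infty$, while $\Delta^T$ stays fixed. Proposition A.1 applies for large $d$. ∎

## B Proofs for the upper bounds

On each class, let $g$ be the teacher's score clipped to $[-1,1]$, and let $\bar g$ be its class mean. For an $a$-teacher, $G^\star\bar g\ge1-2a\ge1/3$. If an estimate $\hat g(x)$ of $\bar g$ has root mean square error at most $\zeta$, then
$$\Pr[G^\star(x)\cdot6\hat g(x)<1]\le\Pr\big[|\hat g(x)-\bar g|>1/6\big]\le36\zeta^2.\tag{B.1}$$
We obtain such estimates by Chebyshev acceleration.

**Lemma B.1.** *Let $U$ be a self-adjoint operator on $L^2$ of a probability space, with $U1=1$. Suppose its spectrum on mean-zero functions lies in $[0,1-\lambda]$, where $0<\lambda\le1/2$. For each $N\ge1$ there is a polynomial $p$ of degree $N$ with $\|p\|_1\le6^N$ and*
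$$\|p(U)g-\mathbb Eg\|_2\le2e^{-N\sqrt\lambda}\quad\text{whenever }|g|\le1.$$

*Proof.* Let $\mathsf T_N$ be the Chebyshev polynomial, and set
$$p(w)=\frac{\mathsf T_N(w/(1-\lambda))}{\mathsf T_N(1/(1-\lambda))}.$$
Then $p(1)=1$. Since $\cosh\sqrt\lambda\le1+\lambda\le1/(1-\lambda)$, the denominator is at least $\cosh(N\sqrt\lambda)$. The numerator is at most $1$ in absolute value on $[0,1-\lambda]$. The spectral theorem gives the error bound.

The Chebyshev recurrence gives $\|\mathsf T_N\|_1\le3^N$. Hence $\|p\|_1\le3^N(1-\lambda)^{-N}\le6^N$. ∎

### B.1 Proof of Theorem 3.6

Choose $L\ge1$ with $576e^{-2L}+e^{-L}\le\varepsilon$. Set
$$\rho=R/\kappa\le1,\qquad t=\rho^2/16,\qquad N=\lceil2L^2/t\rceil\le33L^2/\rho^2.$$
Taking $C\ge12L$ ensures $\rho\ge12L/\sqrt d$. This implies $6^Ne^{-d/2}\le e^{-L}$.

An example $x=M_i(z)$ determines $i$ and $z$, so we regard $g$ as a function of $z$. Let
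$$U_ug(z)=\mathbb E_v\,g\big(e^{-u}z+\sqrt{1-e^{-2u}}\,v\big),\qquad v\sim N(0,I_d/d),$$
be the Ornstein–Uhlenbeck semigroup. Its eigenvalues on mean-zero functions are $e^{-ul}$ for integers $l\ge1$.

Apply Lemma B.1 to $U_{t/N}$ with $\lambda=1-e^{-t/N}\in[t/(2N),1/2]$. Since $N\sqrt\lambda\ge L$, the coefficients $p_j$ of $p$ satisfy
$$\Big\|\sum_{j=0}^Np_jU_{jt/N}\,g-\bar g\Big\|_2\le2e^{-L}.$$

Insert the indicator of $\|v\|\le2$ into each expectation. Gaussian concentration gives $\Pr[\|v\|>2]\le e^{-d/2}$, so the sum changes by at most $6^Ne^{-d/2}\le e^{-L}$. For the type 1 rule, also replace each expectation by an average of $n_0=\lceil36^Ne^{2L}\rceil$ independent samples. This adds root mean square error at most $6^N/\sqrt{n_0}\le e^{-L}$. In both cases, the resulting estimate $\hat g$ has root mean square error at most $4e^{-L}$.

The rule outputs $6\hat g$ if $\|z\|\le2$. Otherwise it outputs $0$ without consulting the teacher. By (B.1), its error is at most $576e^{-2L}+e^{-d/2}\le\varepsilon$.

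Every latent point $z'$ that the rule uses satisfies
$$\|z'-z\|\le2t+2\sqrt{2t}\le\rho .$$
Hence $\|M_i(z')-x\|\le R$, and the rule is $R$-local. Its cost is at most $(N+1)n_0$ for type 1. For type 2 it is at most $6^{N+1}$, because clipping is $1$-Lipschitz. Both costs are at most $\exp(C\kappa^2/R^2)$ for a sufficiently large $C(\varepsilon)$. ∎

### B.2 Proof of Theorem 4.2

We use the Cheeger inequality for weighted vertex expansion of Kwok et al. (2022). Consider a finite graph of maximum degree at most $\Delta$ with a positive probability distribution $\mu$ on its vertices. Write $\partial S$ for the outer vertex boundary of $S$, and let
$$\varphi=\min\Big\{1,\ \min_{0<\mu(S)\le1/2}\frac{\mu(\partial S)}{\mu(S)}\Big\}.$$
Their theorem gives a $\mu$-reversible Markov chain that moves only along edges or stays in place, and whose second eigenvalue is at most $1-c_0\varphi^2/\log\Delta$. Here $c_0>0$ is an absolute constant.

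Apply it to the neighborhood graph on the support of $P_i$, where expansion gives $\varphi\ge c-1$. The lazy version $U$ of the resulting chain satisfies Lemma B.1 with
$$\lambda=\min\Big\{\frac12,\ \frac{c_0(c-1)^2}{2\log\Delta}\Big\}.$$
Take $p$ of degree $T$ and output $6\,p(U)g(x)$. This score depends only on the teacher's values in $\mathcal N^T(x)$. By (B.1), its error is at most $144e^{-2T\sqrt\lambda}$, which is at most $\varepsilon$ for $T$ of the stated order. ∎
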